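# Universal mixing matrices for incoherent hierarchical measurements: bounds with exponent three halves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical measurement operator combines $N$ block operators through an $M\times N$ mixing matrix. Groß, Flinth, Roth, Eisert and Wunder showed that for pairwise $\mu$-incoherent block operators, about $(s\mu)^2$ rows give the hierarchical restricted isometry property (HiRIP) for $s$ active blocks. They asked whether the square is necessary. We study this question for mixing matrices which, like theirs, serve all incoherent families at once.

For $8M\le s\le N$ and $s^2\mu\le N\le sM^{2/3}$, we prove that the best possible HiRIP constant has order $\mu\min\{N/M,\,sM^{-2/3}\}$. Well inside the part of this range where the second term is smaller, and for $M$ a power of $8$, it equals $(1+o(1))s\mu M^{-2/3}$ and is attained by an explicit sign matrix. For accuracy $\delta\le1$ and $t=s\mu/\delta\in[1,s^{2/3}/16]$, order $t^{3/2}$ rows are necessary if $N\ge st$ and sufficient if $N\le st$. Finally, for fixed $\gamma$ and $M\le s\le N\le M^\gamma$, random tensor products improve the Gaussian rate $s\mu M^{-1/2}$ by a power of $M$.

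**Keywords:** hierarchical sparsity, HiRIP, block incoherence, lower bounds, binary chirps

## 1. Introduction

### 1.1 Hierarchical signals and measurements

In structured compressed sensing, the signal and the measurement device often share a division into blocks. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. A signal $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb K^{n_i}$ is *$(s,\sigma)$-sparse* if it has at most $s$ non-zero blocks and $x_i$ has at most $\sigma_i\ge1$ non-zero entries. Groß et al. [1] measure such signals by
$$
H(x)=\sum_{i=1}^N a_i\otimes B_ix_i .
$$
The $B_i\in\mathbb K^{m\times n_i}$ are the *block operators*, and the $a_i$ are the columns of the *mixing matrix* $A\in\mathbb K^{M\times N}$. In their random access application, $B_i$ holds the pilots of a group of users and $M$ counts transmission slots.

The HiRIP constant $\delta_{s,\sigma}(H)$ is the supremum of $|\|Hx\|^2-1|$ over $(s,\sigma)$-sparse unit vectors. We write $\delta_{\sigma_i}(B_i)$ for the ordinary RIP constant. The family $(B_i)$ is *pairwise $(\mu,\sigma)$-incoherent* if
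$$
|\langle B_iv_i,B_jv_j\rangle|\le\mu\|v_i\|\|v_j\|
$$
for all $i\ne j$, all $\sigma_i$-sparse $v_i$ and all $\sigma_j$-sparse $v_j$. Throughout, $2\le s\le N$ and $0<\mu\le1$.

### 1.2 Universal mixing matrices

According to [1], a Gaussian mixing matrix adds at most $\delta$ to the RIP constants of an incoherent family once $M$ is of order $(s\mu/\delta)^2$, up to a logarithm. The authors ask whether the quadratic dependence is a fundamental limit. In the journal version [2, Remark 6], they expect it to be an artefact of the proof.

Their guarantee does not involve $m$, $n_i$ or $\sigma$. Moreover, it uses only RIP constants of $A$ [2, Theorem 3.2], so one matrix serves every incoherent family. We ask how far guarantees of this kind can be improved. Call $A$ *normalized* if its columns are unit vectors.

**Definition 1.** Let $\Delta_{s,\mu}(A)$ be the supremum of $\delta_{s,\sigma}(H)$ over all pairwise $(\mu,\sigma)$-incoherent families, of any dimensions, with $\delta_{\sigma_i}(B_i)=0$ for all $i$. Let $\Delta^*_{s,\mu}(M,N)$ be the infimum of $\Delta_{s,\mu}(A)$ over normalized $A\in\mathbb K^{M\times N}$.

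These quantities turn out not to depend on $\sigma$. Normalization costs little. If $\Delta_{s,\mu}(A)\le\delta\le1/2$, then all $\|a_i\|^2$ lie in $[1-\delta,1+\delta]$, and normalizing gives a constant of at most $4\delta$.

The quadratic bound corresponds to the rate $s\mu M^{-1/2}$, and a linear bound would correspond to $s\mu M^{-1}$. In the range of Theorem 2.4(b) below, the true rate is $s\mu M^{-2/3}$, with leading constant one.

### 1.3 Earlier work

Isometric blocks with $\sigma_i=n_i=n$ give the fusion frame model of Boufounos, Kutyniok and Rauhut [3], whose coherence condition also leads to order $(s\mu)^2$ rows. Ayaz, Dirksen and Rauhut [4, Theorem 4.4] obtain the RIP in that model from order $\delta^{-2}(\log^2s+s\mu)(n+\log N)$ random rows. Their family is fixed before $A$ is drawn and their bound grows with $n$, so it does not control $\Delta_{s,\mu}$.

The closest work in method is that of Kümmerle and Mixon [5]. They construct explicit RIP matrices for sparsity $M^{2/3-o(1)}$ using estimates that ignore the phases of the Gram matrix, and they show that $2/3$ is the limit of such estimates. The exponent $2/3$ for phase-agnostic bounds is thus theirs. They also treat large and small Gram entries separately, as we do.

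A limit on an estimate need not limit the quantity being estimated: for the ordinary RIP, Gaussian matrices go far beyond that barrier. Our lower bound concerns the HiRIP constant itself, and so it must produce actual block operators. To our knowledge, this bound, the sharp leading constant and the result for polynomially many blocks are new.

The constructions use known ingredients. Quadratic sign sequences with few correlation values go back to Gold [6] and to Delsarte and Goethals [7]. Unions of orthonormal bases of this type are studied by Nozaki and Suda [8]. Alon and Szegedy [9] used random tensor products to build nearly orthogonal sets.

All proofs are given in Section 5.

## 2. HiRIP constants of universal mixing matrices

We first remove the block operators from the problem. For normalized $A$, put $K=A^*A$ and
$$
\omega_s(A)=\max\Big\{\sum_{i\ne j}|K_{ij}|v_iv_j:\ v\ge0,\ \|v\|=1,\ v\text{ is $s$-sparse}\Big\}\le s-1 .
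$$
Call a non-zero positive semidefinite $X\in\mathbb K^{N\times N}$ *admissible* if it vanishes outside $S\times S$ for some $|S|\le s$, and $|X_{ij}|\le\mu\sqrt{X_{ii}X_{jj}}$ for $i\ne j$.

**Lemma 2.1.**

(a) *For normalized $A$,*
$$
\Delta_{s,\mu}(A)=\max_{X\text{ admissible}}\frac{|\operatorname{tr}((K-I)X)|}{\operatorname{tr}X}.
$$

(b) *For normalized $A$ and every pairwise $(\mu,\sigma)$-incoherent family,*
$$
\delta_{s,\sigma}(H)\le\max_i\delta_{\sigma_i}(B_i)+\mu\,\omega_s(A).
$$
*In particular, $\Delta_{s,\mu}(A)\le\mu\,\omega_s(A)$.*

(c) *Given $N,s,\mu$ and $\eta>0$, there is a single family of isometries with $\|B_i^*B_j\|\le\mu$ for $i\neq j$ such that $\delta_{s,\sigma}(H)\ge\Delta_{s,\mu}(A)-\eta$ for all $\sigma$ and all normalized $A$ with $N$ columns.*

By (b), our upper bounds extend to blocks that only have the RIP. By (c), our lower bounds persist when $A$ may be chosen after the family, as long as the block length is unrestricted. The family in (c) has exponentially long blocks.

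### 2.1 A lower bound for every mixing matrix

**Theorem 2.2.** *Let $A\in\mathbb K^{M\times N}$ be normalized, and put $z=(\Delta_{s,\mu}(A)+\mu)/(s\mu)$. Then*
$$
\frac1M\le\Big(1+2\sqrt{\frac{s^2\mu}{N}}\Big)z^{3/2}+\Big(\frac sN+\mu\Big)z. \tag{1}
$$

As motivation for the exponent, suppose that $N$ is large and all non-zero off-diagonal entries of $K$ have modulus $\tau$. Since $K$ has rank at most $M$, they occupy at least about a fraction $1/(M\tau^2)$ of the matrix. Block operators that match their phases force $z\gtrsim1/(M\tau)$. On the other hand, $s$ columns that correlate with one fixed column force $z\ge\tau^2$. The two bounds balance at $\tau=M^{-1/3}$.

### 2.2 Matching the bound with binary chirps

This suggests looking for columns that are mostly orthogonal and otherwise have inner product $\pm M^{-1/3}$. The non-orthogonal pairs must also be evenly spread, so that no $s$ columns contain too many of them.

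Let $q\ge2$ be a power of two, and let $\psi(y)=(-1)^{\operatorname{Tr}y}$, where $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace. Fix a quadratic form $f$ on $\mathbb F_q^2$ that vanishes only at zero, such as the norm form of $\mathbb F_{q^2}$. Set
$$
\mathcal C=\{(u,v,f(u,v)):u,v\in\mathbb F_q\},\qquad
Q_\alpha(x)=\alpha_1x_2x_3+\alpha_2x_3x_1+\alpha_3x_1x_2 .
$$
For $\alpha\in\mathcal C$ and $\beta\in\mathbb F_q^3$, define a unit vector with coordinates
$$
a_{\alpha,\beta}(x)=q^{-3/2}\psi\big(Q_\alpha(x)+\beta\cdot x\big),\qquad x\in\mathbb F_q^3 .
$$
List each of these $q^5$ vectors $\lceil N/q^5\rceil$ times, and let $A_q$ consist of any $N$ entries of the list.

**Theorem 2.3.** *The matrix $A_q\in\mathbb R^{q^3\times N}$ satisfies*
$$
\omega_s(A_q)\le\frac{s}{q^2}+\frac{2N}{q^4}+2q .
$$

For smaller $N$ we use *time sharing*. Its columns are standard basis vectors of $\mathbb R^M$, each repeated at most $\lceil N/M\rceil$ times. The Gram matrix is block diagonal with all-ones blocks, so
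$$
\omega_s(A)\le\lceil N/M\rceil-1. \tag{2}
$$
Together, these bounds give the main result.

**Theorem 2.4.**

(a) *If $s\ge8M$ and $s^2\mu\le N\le sM^{2/3}$, then*
$$
\frac\mu8\min\Big\{\frac NM,\frac s{M^{2/3}}\Big\}\le\Delta^*_{s,\mu}(M,N)\le37\mu\min\Big\{\frac NM,\frac s{M^{2/3}}\Big\}.
$$

(b) *Let $M=q^3\to\infty$ through powers of $8$. Suppose that*
$$
M=o(s),\qquad s^2\mu=o(N),\qquad sM^{1/3}=o(N),\qquad N=o(sM^{2/3}).
$$
*Then both $\Delta^*_{s,\mu}(M,N)$ and $\Delta_{s,\mu}(A_q)$ equal $(1+o(1))\,s\mu M^{-2/3}$.*

For example, (b) applies to $s=M^2$, $N=\lfloor M^{5/2}\rfloor$ and any $\mu=o(M^{-3/2})$. There, no real or complex normalized matrix improves on $A_q$, even by a constant factor.

In terms of slots, we obtain the following.

**Corollary 2.5.** *Let $0<\delta\le1$, and suppose that $t=s\mu/\delta$ satisfies $1\le t\le s^{2/3}/16$.*

(a) *If $N\ge st$, every normalized $A$ with $\Delta_{s,\mu}(A)\le\delta$ has at least $t^{3/2}/13$ rows.*

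(b) *If $N\le st$, some $A_q$ with at most $64t^{3/2}$ rows gives $\delta_{s,\sigma}(H)\le\delta+\max_i\delta_{\sigma_i}(B_i)$ for every pairwise $(\mu,\sigma)$-incoherent family.*

Part (a) rules out a general universal guarantee with $(s\mu)^{3/2-\varepsilon}\operatorname{polylog}N$ rows. In its range, part (b) lowers the exponent of [1] from $2$ to $3/2$ and removes the logarithm.

**Remark 1.** Some restriction like $t\lesssim s^{2/3}$ is needed in (a). For fixed $\delta$, order $s\log(eN/s)$ rows suffice without any incoherence [1].

### 2.3 Polynomially many blocks

The chirp bound deteriorates when $N$ exceeds $sM^{2/3}$. The Gaussian rate can nevertheless be beaten for any fixed polynomial number of blocks.

**Theorem 2.6.** *There is an absolute constant $c>0$, and for each $\gamma\ge1$ a constant $C_\gamma$, with the following property. If $M\le s\le N\le M^\gamma$, some normalized $A\in\mathbb R^{M\times N}$ satisfies, for all $\mu$,*
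$$
\Delta_{s,\mu}(A)\le\mu\,\omega_s(A)\le C_\gamma\,s\mu\,M^{-1/2-c/\log(2\gamma)} .
$$

## 3. Gaussian mixing and grouped random access

Small inner products between columns are usually desirable. For universal mixing they are a handicap.

**Proposition 3.1.** *Let $A$ be normalized. If some $s$ of its columns have pairwise inner products of modulus at most $\nu>0$, then*
$$
\Delta_{s,\mu}(A)\ge\min\{1,\mu/\nu\}\,(s/M-1).
$$

The first $s$ columns of a normalized Gaussian matrix have $\nu\lesssim\sqrt{(\log s)/M}$ with high probability. For $s\ge2M$, such a matrix therefore has
$$
\Delta_{s,\mu}(A)\gtrsim\min\Big\{\frac sM,\frac{s\mu}{\sqrt{M\log s}}\Big\}.
$$
Thus for $\mu\le M^{-1/2}$, the universal rate of [1] is correct for Gaussian matrices up to logarithms. The gains in Section 2 require a different matrix.

In the grouped random access model of [1], all blocks are active, so $s=N$. Proposition 3.1 with $\nu=1$, together with (2), gives
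$$
\Delta^*_{N,\mu}(M,N)=\mu(N/M-1)\qquad\text{whenever }M\text{ divides }N .
$$
In that case time sharing is exactly optimal.

## 4. Conclusion

For universal HiRIP guarantees, the quadratic dependence on $s\mu$ can be improved, but in general it cannot be made linear. Under the assumptions of Corollary 2.5 and at fixed accuracy, the upper and lower bounds meet at exponent $3/2$ when $N$ is of order $s^2\mu$.

We have not determined the optimal rate for all $N$. In particular, gaps remain for $N\gg sM^{2/3}$ and for $s\ll N\ll s^2\mu$. Our lower bounds also leave room for recovery guarantees that avoid the HiRIP, and for better bounds for a fixed family of short blocks.

## 5. Proofs

We use $\langle u,v\rangle=u^*v$. For a square matrix, a subscript $S$ means that entries outside $S\times S$ are set to zero. The matrix $A_S$ consists of the columns of $A$ indexed by $S$.

### 5.1 Proof of Lemma 2.1

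For an $(s,\sigma)$-sparse $x$, put $X_{ji}=\langle B_ix_i,B_jx_j\rangle$. Then $X$ is positive semidefinite, and
$$
\|Hx\|^2=\sum_i\|B_ix_i\|^2+\operatorname{tr}((K-I)X).
$$
The last term has modulus at most $\mu\sum_{i\ne j}|K_{ij}|\|x_i\|\|x_j\|\le\mu\,\omega_s(A)\|x\|^2$. This proves (b). If all $\delta_{\sigma_i}(B_i)$ vanish and $x\neq0$, then $X$ is admissible with trace $\|x\|^2$. This gives "$\le$" in (a).

Conversely, let $\mathcal G$ be the compact set of positive semidefinite $N\times N$ matrices with unit diagonal and off-diagonal entries of modulus at most $\mu$. Every admissible $X$ can be written as $X_{ij}=v_iv_jG_{ij}$, with $v_i=\sqrt{X_{ii}}$ and $G\in\mathcal G$. Choose unit vectors $g_i^G\in\mathbb K^N$ with $\langle g_i^G,g_j^G\rangle=G_{ji}$. For any $n$, the isometries $B_i=g_i^G\otimes I_n$ are incoherent, and the signal $x_i=v_ie_1$ produces $X$. This proves (a).

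For (c), choose a finite set $\mathcal G_0\subset\mathcal G$ that approximates each element of $\mathcal G$ entrywise within $\eta/s$. Let $B_i$ be block diagonal, with one single-column block $g_i^G$ for each $G\in\mathcal G_0$. Then $B_i$ is an isometry, and for $i\ne j$ the matrix $B_i^*B_j$ is diagonal with norm at most $\mu$.

Given $A$, take a maximizer $X_{ij}=v_iv_jG_{ij}$ in (a) with trace one, and let $G'\in\mathcal G_0$ approximate $G$. The unit signal $x_i=v_ie_{G'}$ is $(s,1)$-sparse and produces the matrix $(v_iv_jG'_{ij})$. This changes $\operatorname{tr}((K-I)X)$ by at most $(\eta/s)\|v\|_1^2\le\eta$. ∎

### 5.2 Proof of Theorem 2.2

Write $\Delta=\Delta_{s,\mu}(A)$ and $\kappa=1+\Delta/\mu=sz$. Since $\Delta\le\mu(s-1)$, we have $\kappa\le s$. Hence
$$
\frac{\Delta}{s-1}=\mu\,\frac{\kappa-1}{s-1}\le\mu z. \tag{3}
$$

*Step 1: submatrices have small norm.* For an $s$-sparse unit vector $v$, the matrix $X=\mu vv^*+(1-\mu)\operatorname{diag}(|v_i|^2)$ is admissible with trace one. Lemma 2.1(a) gives $\mu(\|Av\|^2-1)\le\Delta$. Thus $\|A_S\|^2\le\kappa$ for $|S|\le s$, and for every $i$,
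$$
\sum_{j\in S}|K_{ij}|^2=\|A_S^*a_i\|^2\le\kappa. \tag{4}
$$

*Step 2: large entries carry limited mass.* Fix $\tau\ge\sqrt z$. Write $K=I+L+E$, where $L$ contains the off-diagonal entries of modulus greater than $\tau$, and $E$ contains the other off-diagonal entries.

Since $s\tau^2\ge\kappa$, (4) shows that each row of $L$ has at most $s-1$ non-zero entries. Applying (4) to the support of row $i$ together with $i$ gives
$$
1+\sum_j|L_{ij}|^2\le\kappa,\qquad\text{and hence}\qquad\sum_j|L_{ij}|\le\frac\kappa\tau. \tag{5}
$$
The matrix $K$ has trace $N$ and rank at most $M$. As in the Welch bound [10], Cauchy–Schwarz applied to its eigenvalues yields
$$
\frac{N^2}M\le\|K\|_F^2\le N\kappa+\|E\|_F^2. \tag{6}
$$

*Step 3: block operators can realize the small entries.* Let $|S|=s$. Let $D$ be diagonal, with $D_{ii}=\sum_{j\in S}|L_{ij}|$ for $i\in S$ and zeros elsewhere. Consider
$$
X=K_S+(D-L_S)+\frac\tau\mu I_S .
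$$
All three summands are positive semidefinite, the second by diagonal dominance. The off-diagonal part of $X$ is $E_S$, whose entries have modulus at most $\tau$. The diagonal entries on $S$ are at least $\tau/\mu$. So $X$ is admissible.

Since $L$ and $E$ have disjoint supports, $\operatorname{tr}((K-I)X)=\|E_S\|_F^2$. Lemma 2.1(a) now gives
$$
\|E_S\|_F^2\le\Delta\Big(s+\frac{s\tau}\mu+\sum_{i,j\in S}|L_{ij}|\Big).
$$

*Step 4: averaging.* Choose $S$ uniformly at random. It contains a given pair $i\ne j$ with probability $s(s-1)/(N(N-1))$. Take expectations and divide by this probability. By (5), (3) and $\Delta\le\mu\kappa$,
$$
\|E\|_F^2\le\frac{\Delta N^2}{s-1}\Big(1+\frac\tau\mu\Big)+\frac{\Delta N\kappa}\tau
\le N^2z(\mu+\tau)+\frac{N\mu\kappa^2}{\tau}.
$$
Insert this into (6) and put $\theta=s^2\mu/N$. We obtain
$$
\frac1M\le\Big(\frac sN+\mu\Big)z+z\tau+\frac{\theta z^2}\tau .
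$$
For $\tau=(1+\sqrt\theta)\sqrt z$, the last two terms sum to at most $(1+2\sqrt\theta)z^{3/2}$. ∎

### 5.3 Proof of Theorem 2.3

Put $r=\lceil N/q^5\rceil$. Deleting columns cannot increase $\omega_s$, so we work with the full list of $rq^5$ columns $a_i=a_{\alpha_i,\beta_i}$.

*Step 1: the inner products.* Let $\times$ denote the cross product on $\mathbb F_q^3$. In characteristic two,
$$
Q_\xi(x+h)=Q_\xi(x)+Q_\xi(h)+(\xi\times h)\cdot x. \tag{7}
$$
Put $\xi=\alpha_i+\alpha_j$ and $\zeta=\beta_i+\beta_j$. Then $K_{ij}=q^{-3}\sum_x\psi(Q_\xi(x)+\zeta\cdot x)$. Square this, write the second summation variable as $x+h$, and sum over $x$. By (7),
$$
K_{ij}^2=q^{-3}\sum_{h:\ \xi\times h=0}\psi\big(Q_\xi(h)+\zeta\cdot h\big)=\sum_{h:\ \xi\times h=0}a_i(h)a_j(h). \tag{8}
$$
The summation range is $\mathbb F_q\xi$ if $\xi\ne0$, and $\mathbb F_q^3$ if $\xi=0$. On this subspace, $\psi(Q_\xi(h)+\zeta\cdot h)$ is an additive character, again by (7). Its sum is therefore zero or the size of the subspace. It follows that $|K_{ij}|\in\{0,1/q,1\}$, and so
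$$
|K_{ij}|\le qK_{ij}^2. \tag{9}
$$

*Step 2: every affine line meets $\mathcal C$ in at most two points.* A line with direction $(0,0,h_3)$ meets $\mathcal C$ once. For any other direction $h$, membership in $\mathcal C$ is a quadratic equation in the line parameter, with leading coefficient $f(h_1,h_2)\ne0$.

*Step 3: the spectrum of $P=(K_{ij}^2)_{i,j}$.* For each $h\ne0$ and each affine line $\ell$ with direction $h$, define a vector $w_{h,\ell}$ by
$$
w_{h,\ell}(i)=a_i(h)\,\mathbf 1_{\{\alpha_i\in\ell\}} .
$$
We have $(\alpha_i+\alpha_j)\times h=0$ exactly when $\alpha_i$ and $\alpha_j$ lie on a common line with direction $h$. Separating the term $h=0$ in (8) gives
$$
P=q^{-3}J+\sum_{h\ne0}\sum_\ell w_{h,\ell}w_{h,\ell}^{\mathsf T},
$$
where $J$ is the all-ones matrix.

Vectors $w_{h,\ell}$ with different $h$ are orthogonal, because $\sum_\beta\psi(\beta\cdot(h+h'))=0$ for $h\ne h'$. Those with equal $h$ and different $\ell$ have disjoint supports. Moreover, $\|w_{h,\ell}\|^2=r|\ell\cap\mathcal C|\le2r$. Hence
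$$
P\preceq q^{-3}J+2rI .
$$
For a non-negative $s$-sparse unit vector $v$, (9) now gives
$$
\sum_{i\ne j}|K_{ij}|v_iv_j\le q\,v^{\mathsf T}Pv\le\frac{\|v\|_1^2}{q^2}+2qr\le\frac s{q^2}+\frac{2N}{q^4}+2q. \qquad∎
$$

### 5.4 Proof of Theorem 2.4

(a) Put $z_0=\min\{N/(sM),M^{-2/3}\}$. The assumptions give $\mu\le N/s^2\le M^{-1/3}$ and $sz_0\ge s/M\ge8$. If some $A$ had $z\le z_0/4$, the right side of (1) would be at most $(\frac38+\frac14+\frac14)/M<1/M$. Therefore every normalized $A$ has
$$
\Delta_{s,\mu}(A)=\mu(sz-1)\ge\mu(sz_0/4-1)\ge\mu sz_0/8 .
$$

For the upper bound, (2) gives $\Delta^*_{s,\mu}\le\mu N/M$. If $M<8$, every normalized matrix has $\omega_s\le s\le4sM^{-2/3}$. Otherwise, choose a power of two $q$ with $M^{1/3}/2<q\le M^{1/3}$ and pad $A_q$ with zero rows. Theorem 2.3 gives
$$
\omega_s\le4sM^{-2/3}+32NM^{-4/3}+2M^{1/3}\le37sM^{-2/3}.
$$

(b) Theorem 2.3 gives
$$
\omega_s(A_q)\le sM^{-2/3}\Big(1+\frac{2N}{sM^{2/3}}+\frac{2M}s\Big)=(1+o(1))sM^{-2/3}.
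$$
For the lower bound, eventually $\mu\le N/s^2\le M^{2/3}/s$, so $\mu M^{1/3}\to0$. With $y=zM^{2/3}$, inequality (1) becomes $1\le(1+o(1))y^{3/2}+o(1)y$, with coefficients independent of $A$. Thus $y\ge1-o(1)$. Since $\Delta_{s,\mu}(A)=\mu(ysM^{-2/3}-1)$ and $sM^{-2/3}\to\infty$, the claim follows. ∎

### 5.5 Proof of Corollary 2.5

(a) Since $t\le s$, we have $\mu\le\delta$, and so $z\le2/t$. The assumptions also give
$$
s^2\mu/N\le1,\qquad s/N\le t^{-1/2},\qquad \mu\le t/s\le t^{-1/2}.
$$
By (1), $1/M\le(3\cdot2^{3/2}+4)t^{-3/2}\le13t^{-3/2}$.

(b) Choose a power of two $q$ with $4t\le q^2<16t$. Then $q^3<64t^{3/2}$. Since $t^{3/2}\le s/64$, Theorem 2.3 gives
$$
\omega_s(A_q)\le\frac s{4t}+\frac s{8t}+8\sqrt t\le\frac s{2t}\le\frac\delta\mu .
$$
Now apply Lemma 2.1(b). ∎

### 5.6 Proof of Theorem 2.6

We use an inequality of Chen, Dafnis and Paouris [11, Theorem 1(i)]. If $(g_1,\dots,g_p)$ is a centered Gaussian vector with unit variances and covariance $\Sigma\preceq\operatorname{diag}(r_1,\dots,r_p)$, then for non-negative measurable functions $f_b$,
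$$
\mathbb E\prod_bf_b(g_b)\le\prod_b\big(\mathbb Ef_b(g_b)^{r_b}\big)^{1/r_b}.
$$

*Step 1: a moment bound.* Put $c_0=\sqrt{2/\pi}<0.798$. A standard normal variable $g$ satisfies $\|g\|_{L^r}\le c_0r$ for all $r\ge1$. For $r\ge2$, this follows from $\|g\|_{L^r}\le\sqrt r$. For $r\le2$, interpolation between $L^1$ and $L^2$ gives $\|g\|_{L^r}\le c_0(\pi/2)^{1-1/r}\le c_0r$.

Let $p\ge2$, let $y_1,\dots,y_p\in\mathbb R^d$ be unit vectors, and let $x$ be uniform on the unit sphere. Then
$$
\mathbb E\prod_{b=1}^p|\langle x,y_b\rangle|\le\Big(\frac{c_0}{\sqrt d}\Big)^p\prod_{b=1}^p\sum_{b'=1}^p|\langle y_b,y_{b'}\rangle|. \tag{10}
$$
Indeed, replacing $x$ by a standard Gaussian vector $\mathbf g$ multiplies the left side by $\mathbb E\|\mathbf g\|^p\ge d^{p/2}$. The quoted inequality then applies with $r_b=\sum_{b'}|\langle y_b,y_{b'}\rangle|$, by diagonal dominance.

*Step 2: the construction.* Set $p=\lceil(1600\gamma)^2\rceil$ and $d=p^8$. The case $M<d$ follows from $\omega_s\le s$ by enlarging $C_\gamma$. Otherwise, choose $k\ge1$ with $d^k\le M<d^{k+1}$. Since $\log p\le\sqrt p$,
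$$
N\le d^{2\gamma k}\le e^{pk/100}.
$$
Let $a_i=x_{i1}\otimes\dots\otimes x_{ik}$, padded with zeros, where the $x_{il}$ are independent and uniform on the unit sphere of $\mathbb R^d$. Put $\rho=\sqrt{p/d}$, and for $i\ne j$ consider the condition
$$
\frac1k\sum_{l=1}^k|\langle x_{il},x_{jl}\rangle|\le\rho. \tag{11}
$$
We have the standard bound $\mathbb E\exp(u\sqrt d\,|\langle x_{il},x_{jl}\rangle|)\le2e^{u^2/2}$. Markov's inequality with $u=\sqrt p$ shows that (11) fails for some pair with probability at most $N^2(2e^{-p/2})^k<1/2$. By the AM–GM inequality, (11) implies $|K_{ij}|\le\rho^k$.

*Step 3: averages over small sets.* Put $h=p^{3k}$, and note that $h\le p^{4k}\le\sqrt s$. Fix a set $T$ of $h$ indices. Condition on its factors $x_{jl}$, and assume that they satisfy (11) for all pairs in $T$. The variables
$$
F_i=\frac1h\sum_{j\in T}|K_{ij}|,\qquad i\notin T,
$$
are then independent.

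Expand $F_i^p$ as an average over tuples $(j_1,\dots,j_p)\in T^p$. For a given tuple, let $m_b$ be the number of occurrences of $j_b$. Apply (10) in each tensor factor, then AM–GM over $l$, and then (11). This gives
$$
\mathbb E\prod_b|K_{ij_b}|\le\Big(\frac{c_0}{\sqrt d}\Big)^{kp}\prod_b(m_b+p\rho)^k\le\Big(\frac{0.8}{\sqrt d}\Big)^{kp}\prod_bm_b^k,
$$
where we used $c_0(1+p\rho)=c_0(1+p^{-5/2})\le0.8$.

Let $U$ be the number of positions in the tuple that repeat an earlier index. At most $2U$ positions have $m_b>1$, so $\prod_bm_b^k\le p^{2kU}$. In a uniformly random tuple, each position is a repeat with conditional probability at most $p/h$. The average of $p^{2kU}$ is therefore at most $(1+p^{2k+1}/h)^p\le2^p$. Consequently,
$$
\mathbb EF_i^p\le\big(2\cdot0.8^kd^{-k/2}\big)^p .
$$

Put $\lambda=2\cdot0.9^kd^{-k/2}$. Markov's inequality gives
$$
\mathbb P(F_i>\lambda)\le(8/9)^{kp}\le e^{-kp/10}\le N^{-10}.
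$$
So the probability that $h$ or more indices $i\notin T$ have $F_i>\lambda$ is at most $N^{-9h}$. There are at most $N^h$ sets $T$, and $N^{-8h}<1/2$. Hence there is a realization in which (11) holds for all pairs and every $T$ has fewer than $h$ such indices. Fix this realization.

*Step 4: sparse vectors.* Let $W_{ij}=|K_{ij}|$ for $i\ne j$, and $W_{ii}=0$. Let $v\ge0$ be an $s$-sparse unit vector. For $|T|=h$, all entries of $W\mathbf 1_T$ are at most $h\rho^k$. All but at most $2h$ of them are at most $h\lambda$. Thus
$$
v^{\mathsf T}W\mathbf 1_T\le h\big(\lambda\sqrt s+\rho^k\sqrt{2h}\big)\le2h\lambda\sqrt s .
$$
The last step uses $\rho^k\sqrt{2h}=\sqrt2\,p^{2k}d^{-k/2}$ and $\sqrt s\ge p^{4k}$.

Sort the entries of $v$ in decreasing order, and divide the indices into consecutive groups $T_1,T_2,\dots$ of size $h$. Let $c_j$ be the largest entry in $T_j$. Then $c_1\le1$ and $hc_j\le\|v_{T_{j-1}}\|_1$ for $j\ge2$. Hence $h\sum_jc_j\le h+\sqrt s\le2\sqrt s$.

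If the last group is incomplete, enlarge it to size $h$, keeping its coefficient. Since $v\le\sum_jc_j\mathbf 1_{T_j}$ entrywise,
$$
v^{\mathsf T}Wv\le4\lambda s=8s\,(d^k)^{-1/2-\varepsilon},\qquad\varepsilon=\frac{\log(10/9)}{\log d}.
$$
Finally, $d^k>M/d$ and $\log d\lesssim\log(2\gamma)$. ∎

### 5.7 Proof of Proposition 3.1

Let $S$ index the given columns, and put $u=\min\{1,\mu/\nu\}$. The matrix $X=uK_S+(1-u)I_S$ is admissible with trace $s$. As in (6),
$$
\operatorname{tr}((K-I)X)=u(\|K_S\|_F^2-s)\ge u(s^2/M-s).
$$
The claim follows from Lemma 2.1(a). ∎

## References

[1] B. Groß, A. Flinth, I. Roth, J. Eisert and G. Wunder. Hierarchical sparse recovery from hierarchically structured measurements with application to massive random access. arXiv:2105.03169, 2021.

[2] A. Flinth, B. Groß, I. Roth, J. Eisert and G. Wunder. Hierarchical isometry properties of hierarchical measurements. *Appl. Comput. Harmon. Anal.* 58:27–49, 2022. arXiv:2005.10379.

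[3] P. T. Boufounos, G. Kutyniok and H. Rauhut. Sparse recovery from combined fusion frame measurements. arXiv:0912.4988, 2009.

[4] U. Ayaz, S. Dirksen and H. Rauhut. Uniform recovery of fusion frame structured sparse signals. arXiv:1407.7680, 2014.

[5] C. Kümmerle and D. G. Mixon. Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475, 2026.

[6] R. Gold. Maximal recursive sequences with 3-valued recursive cross-correlation functions. *IEEE Trans. Inform. Theory* 14:154–156, 1968.

[7] P. Delsarte and J.-M. Goethals. Alternating bilinear forms over $GF(q)$. *J. Combin. Theory Ser. A* 19:26–50, 1975.

[8] H. Nozaki and S. Suda. Weighing matrices and spherical codes. arXiv:1309.3892, 2013.

[9] N. Alon and M. Szegedy. Large sets of nearly orthogonal vectors. *Graphs Combin.* 15:1–4, 1999.

[10] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20:397–399, 1974.

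[11] W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. arXiv:1306.2410, 2013.
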